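# Contours and Medians in Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth of a point in an arrangement of $n$ hyperplanes in $R^d$ is the least number of hyperplanes met by a ray from the point. A deepest point is dual to a deepest regression fit. For $d\ge3$, the best published algorithm for finding one takes $\Theta(n^d)$ time. For fixed $d$ and hyperplanes in general position, we prove that bands of consecutive depth contours have the same worst-case exponent as bands of consecutive levels. We also give a randomized algorithm that lists any contour, including the deepest, in expected time within a factor $O(n^\varepsilon)$ of the size of the largest contour. All deepest vertices can therefore be found in expected time $O(n^{5/2+\varepsilon})$ in $R^3$, and with a polynomial saving in every dimension. If the $k$-set conjecture holds in $R^d$, the same algorithm takes expected time $O(n^{d-1+\varepsilon})$.

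## 1 Introduction

Let $H$ be a set of $n$ hyperplanes in $R^d$. Throughout, $d$ is fixed and $H$ is in general position: any $d$ hyperplanes meet in exactly one point, a *vertex*, and no $d+1$ share a point. The *hyperplane depth* $\delta_H(x)$ is the smallest number of hyperplanes that meet a closed ray starting at $x$. The vertices of depth $k$ form the $k$-th *contour*. A point of maximum depth is a *median*, and some vertex is a median.

Langerman and Steiger [15] optimize functions on planar arrangements by discarding halfplanes, using either a sidedness test or a halfplane witness. In this way they find a planar median in $O(n\log n)$ time [15, 16]. Neither tool is known for hyperplane depth when $d\ge3$. There, the best published method is that of van Kreveld et al. [14], which labels the whole arrangement in $O(n^d)$ time (see the survey [9]). The same authors relate planar depth to $k$-sets. We know of no published $o(n^d)$ bound on the size of a contour for $d\ge3$.

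We work with a weaker witness, a single ray. Orient each $h\in H$, and let $\sigma_h(x)\in\{-1,0,1\}$ be the side of $h$ on which the point $x$ lies. For a direction $u\ne0$, let $\sigma_h(u)$ be the side towards which $u$ points, or $0$ if $u$ is parallel to $h$. Put
$$\operatorname{dist}(x,y)=\tfrac12\sum_h|\sigma_h(x)-\sigma_h(y)|,\qquad \lambda_u(x)=\tfrac12\sum_h\bigl(1-\sigma_h(x)\sigma_h(u)\bigr).$$
For generic arguments, these count the hyperplanes crossed by a segment and by a ray. All distances, balls and diameters below refer to $\operatorname{dist}$, which is additive along segments. We have
$$\lambda_u(y)-\lambda_u(x)=\tfrac12\sum_h\sigma_h(u)\bigl(\sigma_h(x)-\sigma_h(y)\bigr),\tag{1}$$
so $\lambda_u$ is 1-Lipschitz. So is $f=\min_u\lambda_u$, where $u$ ranges over the directions parallel to no hyperplane. By general position, a ray can be tilted away from the hyperplanes parallel to it. Hence $\delta_H=f$ inside cells, and $\delta_H=f+d/2$ at vertices.

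Our results use two notions.

**Ray witness:** A set $X$ of points is *$t$-extremal* if each $x\in X$ has a direction $u(x)$, its witness, such that
$$\lambda_{u(x)}(y)\ge\lambda_{u(x)}(x)-t\quad\text{for all }y\in X.$$
If $f$ varies by at most $t$ on $X$, then $X$ is $t$-extremal: let $u(x)$ attain $f(x)$.

**Level bound:** In an arrangement without vertical hyperplanes, the *level* of a vertex is the number of hyperplanes strictly above it. A number $c\in(0,1]$ is *admissible* for $R^d$ if, in every such arrangement and for all $1\le w\le n$, any $w$ consecutive levels contain $O(n^d(w/n)^c)$ vertices.

All the vertices of a level share one witness, while a contour can draw on $\Theta(n^{d-1})$ combinatorially different ones. The main result is that this freedom does not change the exponent.

**Theorem 1.** *Let $c$ be admissible for $R^d$ and let $\varepsilon>0$. For $1\le t\le n$, every $t$-extremal set of vertices has size $O(n^d(t/n)^{c-\varepsilon})$.*

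**Theorem 2.** *If $c$ is admissible for $R^d$, then for every $\varepsilon>0$ and $1\le w\le n$, any $w$ consecutive contours contain $O(n^d(w/n)^{c-\varepsilon})$ vertices. Conversely, if $w$ consecutive contours always contain $O(n^d(w/n)^c)$ vertices, then $c$ is admissible.*

**Theorem 3.** *Let $d\ge2$ and $\varepsilon>0$, and let $M$ be the size of the largest contour of $H$. All deepest vertices, a deepest cell, or the contour of any given depth can be found in expected time $O(Mn^\varepsilon)$ on a real RAM.*

The algorithm is Las Vegas, and it needs to know neither $M$ nor $c$. For listing a contour, its worst-case time is within a factor $O(n^\varepsilon)$ of the worst-case output size, whatever that size turns out to be. We do not claim optimality for finding a single median.

Section 2 gives the consequences of these theorems. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4. Implied constants may depend on $d$, $c$ and $\varepsilon$.

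The link with regression is the following duality. An observation $(a,b)\in R^{d-1}\times R$ maps to the hyperplane $\{\theta:\theta\cdot(a,1)=b\}$ of the linear fits passing through it. The regression depth of a fit $\theta$, as defined by Rousseeuw and Hubert [17], is then $\delta_H(\theta)$.

## 2 Some Applications

**1. Deepest regression.** Known arguments for $k$-sets supply admissible values.

- In the plane, $w$ consecutive levels have $O(n^{4/3}w^{2/3})$ vertices [10], so $c=2/3$ is admissible.
- In $R^3$ they have $O(n^{5/2}w^{1/2})$ vertices, so $c=1/2$ is admissible. This is the bound of Sharir, Smorodinsky and Tardos [18], in the form for bands given in [20, Proposition 5.3].
- In any dimension, the argument of Bárány, Füredi and Lovász [4] applies. Suppose the band contains $\varphi\binom nd$ vertices. These are dual to $(d-1)$-simplices. By the selection theorem of [1], some vertical line crosses $\Omega(\varphi^an^d)$ of them, where $a=a(d)\ge1$. A line crosses $O(n^{d-1})$ simplices from each level [19]. Thus $\varphi^a=O(w/n)$, and $c=1/a$ is admissible.

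Theorems 2 and 3 now give:

**Lemma 1.** *For $n$ observations in $R^3$ whose dual planes are in general position, all fits of maximum regression depth through three observations can be listed in expected time $O(n^{5/2+\varepsilon})$. In $R^d$, the corresponding time is $O(n^{d-c+\varepsilon})$ for every admissible $c$.*

**2. The $k$-set conjecture.** The conjecture says that a level in $R^d$ has $O(n^{d-1+\varepsilon})$ vertices for every $\varepsilon>0$. It concerns single levels, but it also controls bands.

**Lemma 2.** *The $k$-set conjecture holds in $R^d$ if and only if every contour in $R^d$ has $O(n^{d-1+\varepsilon})$ vertices for every $\varepsilon>0$. If it holds, all deepest vertices can be found in expected time $O(n^{d-1+\varepsilon})$.*

*Proof.* Suppose that single levels have $O(n^{d-1+\eta})$ vertices, with $\eta<1/2$. We show that $1-2\eta$ is admissible. Let a band of $w$ levels contain $V$ vertices, and put $r=n/w$, which we may assume is large.

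If $r^2\ge n$, then $V=O(wn^{d-1+\eta})=O(n^dr^{2\eta-1})$. Otherwise, choose $m=\lceil r^2\rceil$ hyperplanes at random. A vertex of the band survives with probability $\Omega((m/n)^d)$. Given that it survives, Chebyshev's inequality puts its new level in a fixed interval of length $O(r)$ with probability at least $1/2$. Hence $V(m/n)^d=O(rm^{d-1+\eta})$, and again $V=O(n^dr^{2\eta-1})$.

Now apply Theorems 2 and 3. For the converse, Section 3.3 embeds any level in a contour of $(d+1)n$ hyperplanes. □

For comparison, the standard algorithm for the depth of one given point takes $O(n^{d-1}+n\log n)$ time [2].

**3. Shallow contours.** The bound improves for small depth.

**Lemma 3.** *If $c$ is admissible, the $k$-th contour has $O(n^{d-1+\varepsilon}k^{1-c})$ vertices. In $R^3$ this is $O(n^{2+\varepsilon}\sqrt k)$.*

*Proof.* Enclose all vertices in a simplex. The contour lies within distance $k$ of its boundary. By Lemma 6 below, it is covered by $O((n/k)^{d-1}\log^dn)$ simplices, each meeting $O(k)$ hyperplanes. By (1), the part in one simplex is 1-extremal with respect to those hyperplanes. Apply Theorem 1 to each part. □

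**4. Distance from an arbitrary set.** Depth is the distance to infinity, and other targets can be treated in the same way.

**Lemma 4.** *If $c$ is admissible, $S\subset R^d$ is any nonempty set and $k\ge1$, then $O(n^dk^{\varepsilon-c})$ vertices lie at distance exactly $k$ from $S$.*

*Proof.* We may assume that $k$ is large. Cover the vertices by $O((n/k)^d)$ simplices, each meeting fewer than $k$ hyperplanes (Section 3.1). Let $x$ be a vertex at distance $k$ in such a simplex $\Delta$. Its nearest point $q\in S$ lies strictly beyond a facet of $\Delta$. Group the vertices by this facet.

For one group, choose a generic hyperplane $\pi$ separating $\Delta$ from the chosen nearest points. Let $q'$ be the point where the segment $xq$ meets $\pi$. For every $y$ in the group,
$$\operatorname{dist}(y,q')\ge k-\operatorname{dist}(q',q)=\operatorname{dist}(x,q').$$
A projective map sending $\pi$ to infinity turns $q'$ into a direction $u$, and $\lambda_u$ differs from $\operatorname{dist}(\cdot,q')$ by at most $d/2$ on $\Delta$. The group is thus $d$-extremal, and has $O(k^{d-c+\varepsilon})$ vertices by Theorem 1. □

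## 3 Counting in arrangements

### 3.1 Balls and simplices

Let $s_*$ be a sufficiently large constant depending on $d$. Simplices are closed. A simplex that meets at most $s$ hyperplanes has diameter at most $s$. A hyperplane that meets a simplex but not its interior contains one of its corners, so there are at most $d(d+1)$ such hyperplanes.

We use the cutting theorem [5] in two forms, for at most $m$ hyperplanes and $s_*\le s\le m$.

- A simplex can be divided into $O((m/s)^d)$ simplices, each meeting at most $s$ hyperplanes.
- Say that $h$ *cuts* a cone if the cone contains a direction parallel to $h$. The directions can be covered by $O((m/s)^{d-1})$ closed pointed convex cones, each cut by at most $s$ hyperplanes.

If $h$ does not cut such a cone, then $\sigma_h$ is constant on the directions in it.

Write $B(x,s)$ for the closed ball of radius $s$ about $x$, and $H(x,s)$ for the set of hyperplanes that meet it. Balls are star-shaped, so every other hyperplane has constant sign on $B(x,s)$. Within this ball, distances and the differences (1) can therefore be computed from $H(x,s)$ alone.

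A set is *$s$-separated* if its pairwise distances exceed $s$. The next lemma is the packing argument of Chazelle and Welzl [6].

**Lemma 5.** *Let $Z$ be $s$-separated in an arrangement of $m$ hyperplanes, with $s\ge s_*$. If $V$ vertices lie within distance $s/2$ of $Z$, then $|Z|=O(1+V/s^d)$. In particular, $|Z|=O(1+(m/s)^d)$.*

*Proof.* If $m<s$, then $|Z|\le1$. Otherwise, move a point of $Z$ into an adjacent cell and draw a generic line through it. Take the $\lfloor s/(4d)\rfloor$ nearest crossings on this line, and repeat from each crossing inside its hyperplane. After $d$ rounds we reach $\Omega(s^d)$ distinct vertices, all within distance $s/2$ of the starting point. The balls of radius $s/2$ about the points of $Z$ are disjoint. □

We also need a *random subdivision*. Let a simplex $\Delta$ meet at most $m$ hyperplanes, and let $s_*\le s\le m$. Choose each of these hyperplanes independently with probability
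$$\pi_s=\min\{1,\ C\log(2m/s)/s\},$$
where $C$ is a large constant. Take the barycentric subdivision of their arrangement inside $\Delta$. Repeat until the sample has $O((m/s)\log(2m/s))$ members and every new simplex meets at most $s$ hyperplanes. By the $\varepsilon$-net theorem [13], a trial succeeds with probability at least $1/2$.

Each new simplex has one corner that is a vertex of the clipped sample arrangement. Call this corner its *anchor*. By general position, a point anchors $O(1)$ simplices. Moreover:

(A) There are $O(((m/s)\log(2m/s))^{d-1})$ anchors on the boundary of $\Delta$. Every other anchor is a vertex of $H$. A given vertex in the interior of $\Delta$ becomes an anchor with probability at most $2\pi_s^d$.

**Lemma 6.** *The points of $\Delta$ within distance $s$ of its boundary can be covered by $O((m/s)^{d-1}\log^d(2m/s))$ simplices, each meeting at most $s$ hyperplanes.*

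*Proof.* Consider only the hyperplanes that meet $\Delta$. We first count, by the method of Clarkson and Shor [7], the vertices within distance $2s$ of a facet hyperplane. Sample at rate $1/s$. Each such vertex appears in the zone of that hyperplane with probability $\Omega(s^{-d})$. By the zone theorem [12], the zone has $O((m/s)^{d-1})$ vertices in expectation. So there are $O(sm^{d-1})$ such vertices.

Now take a random subdivision. A simplex that contains a point to be covered has its anchor within distance $2s$ of the boundary. By (A), the expected number of these simplices satisfies the stated bound. □

### 3.2 Witness cones

This section contains the main step. We follow a point through smaller and smaller balls while keeping its witness in a cone. As long as few nearby hyperplanes cut the cone, the set looks like a level. When many do, we charge the ball to those hyperplanes. Each of them was nearly parallel to the witness at all the earlier scales, so the count inside it is a problem in dimension $d-1$. The stopping rule is in the spirit of corona decompositions [8], though we use no result about them.

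**Lemma 7.** *Let $d\ge2$, let $c$ be admissible for $R^d$, and assume that the bound of Theorem 1 holds with this $c$ in $R^{d-1}$. Let $T\ge1$ and $p\ge0$ be integers, and let $\varepsilon=1/T$, $Q\ge1$ and $R\ge2$. Put $s_k=s_0/R^k$, and suppose $s_p\ge\max(t,s_*)$. Let $Y$ be a finite $t$-extremal set of diameter at most $s_0$ such that*
$$|H(x,5s_k)|\le Qs_k\qquad(x\in Y,\ 0\le k\le p).\tag{2}$$
*Then $Y$ can be covered by*
$$O\Bigl((QR)^{2dT}\bigl(Q^{2d+1}R^{d-c+2\varepsilon}\bigr)^p\Bigr)$$
*balls of radius $s_p$ centered in $Y$. The constant depends only on $d,c,T,p$.*

*Proof.* Assume $p\ge1$. Build a tree whose nodes of generation $k$ form a maximal $s_k$-separated subset of $Y$. Give each node of generation $k+1$ a parent within distance $s_k$. There is one root. By maximality, it suffices to count the leaves, which are the nodes of generation $p$.

For a node $z$ of generation $k$, put $B_z=B(z,2s_k)$ and $G_z=H(z,2s_k)$. Both sets shrink from parent to child. By (2) and Lemma 5:

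- $z$ has $O((QR)^d)$ children;
- $O(Q^d)$ nodes of generation $k$ lie within distance $5s_k$ of $z$.

If $k<p$, fix for $z$ a cover of the directions by $O((QR)^{d-1})$ cones, each cut by at most $s_{k+1}$ members of $G_z$.

*Phases.* Let $x$ be a leaf with ancestors $z_0,\dots,z_p=x$. For $k<p$, let $W_k(x)$ be a cone of the cover for $z_k$ that contains $u(x)$. We divide the path to $x$ into phases, the first of which starts at generation $0$. A phase starting at generation $i$ uses the cone
$$U(x)=\bigcap_{i\le k<\min(i+T,\,p)}W_k(x).$$
It *stops* at the first $k$, with $i\le k<p$, such that more than $s_{k+1}$ members of $G_{z_k}$ cut $U(x)$. The next phase then starts at $k$. If there is no such $k$, the phase is *final*.

By the choice of $U(x)$, a phase can stop only at $k\ge i+T$. So at most $p/T$ phases stop along any path.

Put $\Lambda=Q^{2d}R^{d-c+\varepsilon}$. Fix a node $z$ of generation $i$, and consider the leaves for which a phase starts at $z$.

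*Claim 1. This phase is final for $O((QR)^{2dT}\Lambda^{p-i})$ leaves.*

There are $O((QR)^{2dT})$ choices for the first $T$ steps below $z$, or all steps if fewer remain, together with their cones. Fix one choice. It determines $U(x)=U$. Fix a direction $v\in U$, and keep only the leaves that made this choice and whose phase is final.

Let $y$ be an ancestor of such a leaf, of generation $j$ with $i+T\le j<p$, and put $s=s_{j+1}$. At most $s$ members of $G_y$ cut $U$. For two retained leaves $x,x'$ below $y$, identity (1) gives
$$\lambda_v(x')-\lambda_v(x)\ge\lambda_{u(x)}(x')-\lambda_{u(x)}(x)-2s\ge-3s.$$
The same holds with $x$ and $x'$ exchanged. A child of $y$ is within distance $2s$ of each of its leaves. Hence $\lambda_v$ varies by $O(s)$ on the children that have retained leaves.

In the arrangement of $G_y$, take as vertical a generic direction close to $v$. The vertices within distance $s/2$ of these children lie on $O(s)$ consecutive levels. Since $|G_y|\le QRs$ and $c$ is admissible, there are $O((QR)^{d-c}s^d)$ such vertices. The children are $s$-separated, so by Lemma 5 they number $O((QR)^{d-c})=O(\Lambda)$. Multiplying over the generations proves the claim.

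*Claim 2. For each $k$, the phase stops at $O(QR\,\Lambda^{k-i})$ distinct nodes of generation $k$.*

For $b\in G_z$, let $X_b$ be the set of leaves $x$ such that the phase stops at $k$, the hyperplane $b$ belongs to $G_{z_k}$, and $b$ cuts $U(x)$. Here we do not fix the cone. Let $y$ be a node of generation $j$, with $i\le j<k$, and put $s=s_{j+1}$. We bound the number of children of $y$ that have a descendant in $X_b$.

At the cost of a factor $O(Q^d)$, keep a $5s$-separated family of these children. For each child $y'$ in the family, choose

- a descendant $x\in X_b$;
- a point $q\in b\cap B_{y'}$, which exists because $b\in G_{z_k}\subseteq G_{y'}$;
- a direction $v\in U(x)$ parallel to $b$.

The points $q$ are $s$-separated, and $\operatorname{dist}(x,q)\le4s$. All the chosen points lie in $B_y$. The phase has not stopped at $j$, so $v$ and $u(x)$ differ in sign on at most $s$ members of $G_y$. If $x',q'$ are the points chosen for another child, then
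$$\lambda_v(q')-\lambda_v(q)\ \ge\ \lambda_v(x')-\lambda_v(x)-8s\ \ge\ \lambda_{u(x)}(x')-\lambda_{u(x)}(x)-10s\ \ge\ -11s.$$

Thus the points $q$ are $11s$-extremal in the arrangement that $G_y\setminus\{b\}$ induces on $b$. This arrangement is in general position and has at most $QRs$ hyperplanes. Its vertices within distance $s/2$ of the points $q$ form a $12s$-extremal set, each vertex borrowing the witness of a nearby $q$. By the assumption on $R^{d-1}$, there are $O((QR)^{d-1-c+\varepsilon}s^{d-1})$ such vertices. (With fewer than $12s$ hyperplanes, this bound is trivial.)

Lemma 5, applied inside $b$, now bounds the number of children by
$$O\bigl(Q^d(QR)^{d-1-c+\varepsilon}\bigr)=O(\Lambda/R).$$
So the leaves in $X_b$ have $O((\Lambda/R)^{k-i})$ ancestors of generation $k$.

Sum this over the at most $Qs_i$ hyperplanes $b\in G_z$. By the stopping rule, each node where the phase stops is counted more than $s_{k+1}=s_i/R^{k-i+1}$ times. Dividing proves the claim.

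Finally, fix the generations at which phases start. There are at most $2^p$ choices. For each choice, the two claims bound the number of leaves by $O((QR)^{p/T}(QR)^{2dT}\Lambda^p)$, which is within the stated bound. □

### 3.3 Crowded scales

Condition (2) can fail, for example in a cell with many facets. We show that scales at which it fails are cheap, and that we need not switch often between the two kinds of scale.

*Proof of Theorem 1.* We use induction on $d$. On a line there are two directions, and each is the witness of at most $t+1$ vertices. This settles $d=1$.

Let $d\ge2$. We first check that $c$ is also admissible for $R^{d-1}$. Given $n$ hyperplanes there, with vertical coordinate $\zeta$, extend them along a new coordinate $\xi$. Add the hyperplanes $\xi=j+(-1)^j\eta\zeta$ for $j=1,\dots,n$, with $\eta>0$ tiny. Each old vertex yields $n$ new ones, and each of these lies below $n/2+O(1)$ of the added hyperplanes. A small perturbation restores general position and preserves these levels. So a band of $w$ levels with $V$ vertices yields a band of $w+O(1)$ levels with at least $nV$ vertices. Hence $V=O(n^{d-1}(w/n)^c)$, and by induction Lemma 7 is available.

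Let $X$ be a $t$-extremal set of vertices. We may assume that $t\ge s_*$ and that $r=n/t$ exceeds any given constant. Fix an integer $T$ and put
$$\varepsilon=1/T,\qquad J=2T^3,\qquad \ell=T^32^J,\qquad \rho=r^{1/\ell},\qquad t_i=n/\rho^i.$$
Thus $t_0=n$ and $t_\ell=t$. Constants written $O(\cdot)$ in exponents will depend on $d$ only.

A simplex has *rank $i$* if it meets at most $t_i$ hyperplanes of $H$. We start with one simplex of rank $0$ containing $X$, and refine the cover until it has rank $\ell$.

Call a scale $i\in\{1,\dots,\ell\}$ *crowded* for $x$ if $|H(x,t_i)|>t_{i-1}$. Scale $1$ is never crowded. After splitting $X$ into at most $2^\ell$ classes, we may assume that all its points have the same crowded scales.

Let $\nu(g)$ be the number of maximal runs of crowded scales of length at least $g$. Summing over $g=1,2,4,\dots,2^{J-1}$ gives $\sum g\,\nu(g)\le2\ell$. So one of these values $g$ satisfies $g\,\nu(g)\le\ell/T^3$, and hence
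$$g(\nu(g)+1)\le2\ell/T^3.\tag{3}$$
Fix this $g$. Removing the runs of length at least $g$ leaves at most $\nu(g)+1$ intervals of scales, which we call *stretches*. Every stretch begins with a scale that is not crowded.

*A crowded scale $i$.* Let $x\in X$ lie in a simplex $\Delta$ of rank $i-1$. Some member of $H(x,t_i)$ misses $\Delta$. The segment from $x$ to a point of this hyperplane in $B(x,t_i)$ leaves $\Delta$, so $x$ is within distance $t_i$ of the boundary of $\Delta$. By Lemma 6, the set $X\cap\Delta$ is covered by
$$O(\rho^{d-1}\log^d\rho)=O(\rho^{d-c+\varepsilon})$$
simplices of rank $i$.

*A stretch $[i,j]$.* We pass from a simplex of rank $i-1$ to simplices of rank $j$. If $j=i$, a cutting does this with $O(\rho^d)$ simplices. Otherwise, cut the simplex into $O(\rho^{2d})$ simplices of rank $i+1$, and let $Y$ be the part of $X$ in one of them.

For every $a\in[i,j]$, some scale $a'$ with $\max(i,a-g+1)\le a'\le a$ is not crowded. Therefore
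$$|H(x,t_a)|\le t_{a'-1}\le\rho^gt_a\qquad(x\in X).$$
Apply Lemma 7 with
$$s_0=t_{i+1},\qquad R=\rho^{Tg},\qquad Q=\rho^{g+1},\qquad p=\Bigl\lfloor\frac{j-i-1}{Tg}\Bigr\rfloor.$$
Condition (2) holds because $5s_k\le t_{i+kTg}$. Since $Q\le R^{2\varepsilon}$, the lemma covers $Y$ by
$$O\bigl(\rho^{O(T^2g)}\rho^{(d-c+O(\varepsilon))(j-i)}\bigr)\tag{4}$$
balls $B(x,s_p)$ with $x\in Y$.

It remains to replace each ball by simplices. We have $s_p/R\le t_j\le s_p$. Cut the initial simplex into $O((QR)^d)$ simplices, each meeting at most $t_j$ members of $G=H(x,5s_p)$, and keep those that meet the ball.

A kept simplex meets no hyperplane outside $G$. Indeed, otherwise walk along a segment inside it from the ball to the first such hyperplane. The endpoint is within distance $s_p+t_j+d\le5s_p$ of $x$, which contradicts the definition of $G$. So the kept simplices have rank $j$. The extra factors $O(\rho^{2d})$ and $O((QR)^d)$ are absorbed in (4).

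Now multiply over all stretches and all scales in the removed runs. By (3), the factors $\rho^{O(T^2g)}$ together contribute $\rho^{O(\ell/T)}=r^{O(\varepsilon)}$. Thus $X$ is covered by $O(r^{d-c+O(\varepsilon)})$ simplices of rank $\ell$. Each contains at most $t^d$ vertices. Taking $T$ large completes the proof. □

*Proof of Theorem 2.* The vertices in $w$ consecutive contours form a $w$-extremal set, so the first statement follows from Theorem 1.

For the converse, take any arrangement of $n$ nonvertical hyperplanes. Apply an affine map after which

- the upward direction is $(1,\dots,1)$;
- all normals are close to that direction;
- all vertices lie well inside the positive orthant.

Add $n$ slightly perturbed copies of each coordinate hyperplane, and consider a ray from an original vertex.

If its direction is in or near the positive orthant, it meets the same original hyperplanes as the upward ray, and the upward ray meets no added hyperplane. Any other ray meets all $n$ copies of some coordinate hyperplane. So the depth of each original vertex is its level plus $d$. Thus $w$ consecutive levels lie in $w$ consecutive contours of $(d+1)n$ hyperplanes. □

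## 4 Optimization in arrangements

The algorithm is a branch and bound on a hierarchy of cuttings. Charging simplices to vertices follows Chazelle [5]. Here we charge only to vertices of nearly optimal depth.

### 4.1 Direction tables

Let $\Delta$ be a simplex, and let $G$ be the set of the at most $m$ hyperplanes that meet it. The hyperplanes of $G$, translated to the origin, divide the directions into $O(m^{d-1})$ cones.

For a fixed direction $u$, the contribution of $H\setminus G$ to $\lambda_u$ is constant on $\Delta$. The *table* of $\Delta$ stores, for each cone, the least such contribution over the generic directions in that cone. It also stores the adjacency graph of the cones, with each edge labelled by the hyperplane crossed and the sense of the crossing, and the sign vector of one cone. The table has size $O(m^{d-1})$.

**Lemma 8.** *Given the table of $\Delta$, in $O(m^{d-1})$ time we can evaluate $f$ at a point of $\Delta$, or compute the table of a simplex $\Delta'\subseteq\Delta$.*

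*Proof.* To evaluate $f(x)$, traverse the graph while maintaining the contribution of $G$ to $\lambda_u(x)$. Each step changes one term of the sum. Add the stored value at each cone, and return the minimum.

For $\Delta'$, let $G'\subseteq G$ be the hyperplanes that meet it. A similar traversal adds the contribution of $G\setminus G'$ on $\Delta'$ to every stored value. Contract the edges labelled by $G\setminus G'$, keep the minimum value in each contracted class, and remove duplicate edges by radix sort. The classes are exactly the cones of $G'$, because those cones are convex. □

The hierarchy starts with a simplex $\Delta_0$ containing all vertices in its interior. To find one, consider each 2-flat defined by $d-2$ hyperplanes. In the line arrangement induced on it, the extreme vertices come from lines that are cyclically adjacent in slope [3]. So $O(n^{d-1}\log n)$ time suffices. The table of $\Delta_0$ has all values zero, and its graph can be built within the same time [11].

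### 4.2 Simplex pruning

Let $\rho$ now be a large constant depending on $d$ and $\varepsilon$, and put $m_i=n/\rho^i$.

**Algorithm Deepest($H$)**

> $\mathcal S\leftarrow\{\Delta_0\}$; $i\leftarrow0$
>
> **while** $m_{i+1}\ge s_*$
>
> > Replace each simplex in $\mathcal S$ by a random subdivision with $m=m_i$ and $s=m_{i+1}$.
> >
> > Compute the table of each new simplex, and evaluate $f$ at one of its points.
> >
> > Let $F'$ be the largest of these values.
> >
> > Discard every simplex whose value is less than $F'-m_{i+1}-d$.
> >
> > $i\leftarrow i+1$
>
> **endwhile**
>
> Evaluate $f$ on all faces of the arrangement that meet a simplex of $\mathcal S$.
>
> **return** the deepest vertices and a point of a deepest cell.

*Proof of Theorem 3.* Let $F=\max f$. Every face meets $\Delta_0$, and is within distance $d/2$ of a vertex and of a cell. So $f\ge F-d$ at every deepest vertex and in every deepest cell.

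On a new simplex, $f$ varies by at most $m_{i+1}$, and always $F'\le F$. Hence no point with $f\ge F-d$ is lost, and the output is correct. At the end each simplex meets $O(1)$ hyperplanes, so the last step takes constant time per simplex.

Let $N_i$ be the expected number of simplices after $i$ rounds. Some simplex contains a point where $f=F$, so $F'\ge F-m_{i+1}$. On every surviving simplex we therefore have
$$f\ge F-3m_{i+1}-d.$$
The vertices satisfying this inequality lie in $O(m_{i+1})$ contours, so there are $O(Mm_{i+1})$ of them. They form a set that does not depend on the random choices, and each lies in the interior of at most one parent simplex.

Charge every surviving simplex to its anchor. By (A),
$$N_{i+1}\le C(\rho\log\rho)^{d-1}N_i+CMm_{i+1}\Bigl(\frac{\log\rho}{m_{i+1}}\Bigr)^d,$$
where $C$ depends only on $d$. With $A_i=N_im_i^{d-1}$, this becomes
$$A_{i+1}\le C(\log\rho)^{d-1}A_i+CM(\log\rho)^d .$$

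The vertices have at most $n+1$ different depths, so $A_0=n^{d-1}=O(M)$. There are at most $\log_\rho n$ rounds. Choose $\rho$ so large that $C(\log\rho)^{d-1}\le\rho^{\varepsilon/2}$. Then $\sum_iA_i=O(Mn^\varepsilon)$.

Since $\rho$ is constant, Lemma 8 shows that round $i$ takes expected time $O(A_i)$. The initial $O(n^{d-1}\log n)$ time is also within the bound.

To list the contour of a given depth $k$, discard instead every simplex whose value differs from $k-d/2$ by more than $m_{i+1}$. The vertices in the surviving simplices again lie in $O(m_{i+1})$ contours, and the same analysis applies. □
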